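# Complexity bounds for bi-level minimization with an unknown polynomial scaling function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower level of Nesterov's Bi-Level Unconstrained Minimization (BLUM) is fast because the Hessian of its objective is comparable with the Hessian of a known quartic polynomial. We find the price of not knowing such a polynomial. Let $p\ge3$ be odd, and let $\nabla^2\rho\preceq\nabla^2f\preceq3\nabla^2\rho$ on $\mathbb R^n$. Here $\rho$ is an unknown convex polynomial of degree at most $p+1$ whose Hessian is a convex matrix function. For $p=3$, every convex quartic qualifies. At sufficiently small inverse-polynomial accuracy, the randomized oracle complexity of minimizing $f$ is $n^{(p-1)/(3p+1)}$, up to logarithmic factors. The upper bound is attained by a second-order implementation of a $p$th-order proximal-point method. The lower bound holds for every local oracle, even with polynomially many parallel calls per round. When the factor 3 is replaced by $1+\eta$, $0<\eta\le2$, the optimal number of rounds with sufficiently large polynomial batches is $(1+\eta n^{(p-1)/2})^{2/(3p+1)}$, again up to logarithmic factors.

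## 1 Introduction

**Motivation.** In [17], Nesterov separated the order of a proximal-point method from the order of the oracle used for computing its steps. With an exact auxiliary search, his upper level of order $p$ converges as $O(k^{-(3p+1)/2})$. For $p=3$, he computed the inexact proximal steps from gradients and Hessians only. The key observation is that the auxiliary objective is *relatively non-degenerate* [4, 14]. That is, it satisfies
$$
\nabla^2\rho(x)\preceq\nabla^2f(x)\preceq(1+\eta)\nabla^2\rho(x),\qquad x\in\mathbb R^n, \tag{1}
$$
with $\eta=2$ and an explicit convex quartic *scaling function* $\rho$. Given $\rho$, a logarithmic number of gradients suffices for minimizing $f$.

It is asked in [17] how much further the lower-order methods can go. The obstacle is the scaling function. For $p\ge4$, the scaling functions proposed in [2] involve derivatives of order $2\lfloor p/2\rfloor$, which a second-order method does not see. Dorn [10] proved that, in the dimension-free setting, additional smoothness does not take second-order methods beyond the rate $k^{-5}$.

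In this paper, we keep condition (1), hide the scaling function, and measure the resulting cost in terms of the dimension.

Let $p\ge3$ be odd. Denote by $\mathcal P_p$ the set of polynomials $\rho$ of degree at most $p+1$ such that, for every $h$, the function $x\mapsto\nabla^2\rho(x)[h]^2$ is nonnegative and convex. A nonnegative quadratic function is convex, so $\mathcal P_3$ consists of all convex polynomials of degree at most four. For every $p$, the set $\mathcal P_p$ contains the objectives of $\ell_{p+1}$-regression.

For $0<\eta\le2$, our problem class $\mathcal F_p(\eta,L,R)$ consists of the functions $f\in C^2(\mathbb R^n)$ which satisfy (1) with some $\rho\in\mathcal P_p$, together with the conditions
$$
f(x)\le f(0)\ \Rightarrow\ \|x\|\le R,\qquad\quad \|x\|\le2R\ \Rightarrow\ \|\nabla^2f(x)\|\le L. \tag{2}
$$
A method knows $n,p,\eta,L,R$, but not $\rho$. It must find an $\epsilon$-solution, that is, a point with $f(x)-f^*\le\epsilon$. We prove the following bounds, stated here for fixed $p$ and without logarithmic factors in $n$ and $LR^2/\epsilon$.

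- If $LR^2/\epsilon\ge n^{(p-1)/2}$, every randomized method needs of the order of $(\eta n^{(p-1)/2})^{2/(3p+1)}$ rounds. This holds for every local oracle, with polynomially many calls per round (Theorem 1).
- A randomized second-order method needs only $n^{(p-1)/(3p+1)}$ calls in total (Theorem 2). For fixed $\eta$, this matches the lower bound.
- A deterministic second-order method with $O(n^{2p-2})$ calls per round needs only $(1+\eta n^{(p-1)/2})^{2/(3p+1)}$ rounds (Theorem 3). Hence the dependence on $\eta$ in the lower bound is also sharp.

Thus, on this class, a second-order lower level can serve an upper level of any odd order. For fixed $\eta$ and high accuracy, neither higher derivatives nor polynomial parallelism can improve the resulting scheme by more than logarithmic factors. For quartic scaling functions, the price of not knowing $\rho$ is $n^{1/5}$.

Our exponent is familiar from upper bounds for $\ell_{p+1}$-regression with explicitly given data. It was obtained in terms of the number of rows in [1], and for structured quartics in [6]. Jambulapati, Liu and Sidford [13] obtained it in terms of the dimension, using Lewis weights. Related preconditioners for explicit quartic problems appear in [11]. In our setting there are no rows to weight, and $f$ need not be a polynomial. We construct the preconditioner by an analogue of the Lewis-weight iteration [8]. A concentration inequality for Hessians (Lemma 2) shows that polylogarithmically many oracle calls are enough for this.

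The lower bound uses a chain function, as in [3, 17], with random hidden directions [16] and flattened links [21]. Randomized lower bounds for general smooth convex functions are given in [12, 10]. Those of [10] remain valid up to about $n^{1/3}$ rounds, which is impossible in our class by Theorem 2. Our task is to flatten the links while keeping (1) at every point, and to do this in the smallest possible dimension.

In Section 2, we study the set $\mathcal P_p$. Section 3 contains the lower bound. In Section 4, we compute a suitable Euclidean norm, which is used by the bi-level method of Section 5. Section 6 is devoted to the parallel method. In Section 7, we discuss the limits of our results.

**Notation and generalities.** We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let
$$
A[h]^2=\langle Ah,h\rangle,\qquad d_{p+1}(x)=\tfrac1{p+1}\|x\|^{p+1},\qquad \beta_\rho(x,y)=\rho(y)-\rho(x)-\langle\nabla\rho(x),y-x\rangle .
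$$
Positive constants $c,C,C_0,C_1,\dots$ depend only on $p$. The values of $c$ and $C$ may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

An oracle is *local* if its answer at $x$ depends only on the restriction of $f$ to an arbitrarily small neighborhood of $x$. The second-order oracle returns the value, gradient and Hessian. Within one round, all test points are chosen before any answer is received.

Throughout, $\xi$ and $\xi'$ are independent standard Gaussian vectors in $\mathbb R^n$, and $\ell=\ln(2n)$. We need three standard inequalities. For symmetric $n\times n$ matrices $A_i$ and independent standard Gaussian or Rademacher variables $\varepsilon_i$, we have [20, Theorem 4.1.1]
$$
\mathbb E\Big\|\sum_i\varepsilon_iA_i\Big\|\le\Big(2\ell\,\Big\|\sum_iA_i^2\Big\|\Big)^{1/2}. \tag{3}
$$
If $U$ is a polynomial map of degree at most $p-1$ with values in a normed space, then (see [19, Theorem 2.2] and [9, Section 3.2])
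$$
\mathbb E\|U(\xi)-\mathbb EU(\xi)\|\le\tfrac\pi2\,\mathbb E\|DU(\xi)[\xi']\|, \tag{4}
$$
$$
\mathbb E\|U(\xi)\|^2\le C\,(\mathbb E\|U(\xi)\|)^2. \tag{5}
$$
Finally, all norms on the space of univariate polynomials of degree at most $j\le p+1$ are equivalent. In particular, such a polynomial $\phi$ satisfies
$$
|\phi(t)|+|\phi'(t)|\le C(1+|t|)^j\max_{[0,1]}|\phi|,\qquad t\in\mathbb R, \tag{6}
$$
and the maximum can be replaced by any other fixed norm.

## 2 Polynomial scaling functions

The set $\mathcal P_p$ is a convex cone, invariant under affine substitutions. It contains $\langle a,x\rangle^{2j}$ for $2j\le p+1$. Hence it also contains $\|x\|^{2j}$, which is proportional to $\mathbb E\langle\xi,x\rangle^{2j}$.

From now on, for $\rho\in\mathcal P_p$ we write $A(x)=\nabla^2\rho(x)$.

**Lemma 1** *For all $x,y,u,h\in\mathbb R^n$ and $t\in\mathbb R$, we have*
$$
A(x+tu)\preceq C(1+|t|)^{p-1}[A(x)+A(x+u)], \tag{7}
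$$
$$
A(y+u)\preceq C[A(x)+A(y)+A(x+u)], \tag{8}
$$
$$
\beta_\rho(x,x+h)\asymp(A(x)+A(x+h))[h]^2, \tag{9}
$$
$$
\beta_\rho(y,y+h)+A(x)[h]^2\asymp\beta_\rho(x,x+h)+A(y)[h]^2, \tag{10}
$$
$$
A(x+u)[h]^2\le C[\beta_\rho(x,x+u)+\beta_\rho(x,x+h)]. \tag{11}
$$

*Proof* The polynomial $\phi(t)=A(x+tu)[h]^2$ is nonnegative and convex. Therefore $\max_{[0,1]}\phi\asymp\phi(0)+\phi(1)$, and (7) follows from (6). For $u=h$, we have $\beta_\rho(x,x+h)=\int_0^1(1-t)|\phi(t)|\,dt$, which is a norm of $\phi$. This proves (9).

The point $y+u$ is the midpoint of $x+2(y-x)$ and $x+2u$. Thus, convexity of $A$ and (7) give (8). By (8) and (9), each side of (10) is at most a constant multiple of the other.

Denote $b(w)=\beta_\rho(x,x+w)$. This is a nonnegative convex polynomial with $b(0)=0$, so (6) gives $b(\pm2w)\le Cb(w)$. By (9),
$$
\begin{aligned}
cA(x+u)[h]^2&\le\beta_\rho(x+u,x+u+h)+\beta_\rho(x+u,x+u-h)\\
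&=b(u+h)+b(u-h)-2b(u)\ \le\ b(2u)+\tfrac12b(2h)+\tfrac12b(-2h).
\end{aligned}
$$
This proves (11). □

For $\Sigma\succeq0$, define the averaged Hessian
$$
\Phi_x(\Sigma)=\mathbb E\,A(x+\Sigma^{1/2}\xi).
$$
By Jensen's inequality, it is monotone in $\Sigma$. Hence $t\mapsto\Phi_x(t\Sigma)[h]^2$ is a polynomial which is nonnegative and nondecreasing for $t\ge0$. In view of (6), there is $C_1\ge1$ such that
$$
\Phi_x(2\Sigma)\preceq C_1\Phi_x(\Sigma),\qquad \frac d{dt}\Phi_x(t\Sigma)\Big|_{t=1}\preceq C_1\Phi_x(\Sigma). \tag{12}
$$

A general convex matrix polynomial can be much larger than its mean. For example, $\xi\xi^T$ has mean $I$ and norm close to $n$. The symmetry of higher derivatives excludes this behavior for Hessians.

**Lemma 2** *Let $\rho\in\mathcal P_p$ and $\mathbb EA(\xi)\preceq I$. Then $\mathbb E\|A(\xi)\|\le C\ell^{(p-1)/2}$. Moreover, for independent copies $\xi_1,\dots,\xi_N$ of $\xi$,*
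$$
\mathbb E\Big\|\frac1N\sum_{j=1}^NA(\xi_j)-\mathbb EA(\xi)\Big\|\le\frac{C\ell^{p/2}}{\sqrt N}. \tag{13}
$$

*Proof* Let $\bar\rho(x)=\mathbb E\rho(x+\xi)$ and $\bar A(x)=\nabla^2\bar\rho(x)=\Phi_x(I)$. Fix $x$, and denote $a=\|\bar A(x)\|$ and $W=D^4\bar\rho(x)$.

Since $\bar A$ is convex, $W[u,u,h,h]\ge0$ for all $u,h$. For any orthonormal basis $\{e_i\}$ and unit vector $h$, the heat equation and (12) give
$$
\sum_iW[e_i,e_i,h,h]=2\,\frac d{dt}\Phi_x(tI)[h]^2\Big|_{t=1}\le2C_1a .
$$
Let $X=\sum_i\lambda_ie_ie_i^T$ be a symmetric matrix. Using the symmetry of $W$ and the inequality $2\lambda_i\lambda_j\le\lambda_i^2+\lambda_j^2$, we get
$$
\sum_{i,j,k,l}W_{ijkl}X_{ik}X_{jl}=\sum_{i,j}\lambda_i\lambda_jW[e_i,e_i,e_j,e_j]\le2C_1a\|X\|_F^2 .
$$
Integrating by parts twice, we conclude that
$$
\mathbb E\,A(x+\xi)[X\xi]^2=\operatorname{tr}(X\bar A(x)X)+\sum_{i,j,k,l}W_{ijkl}X_{ik}X_{jl}\le Ca\|X\|_F^2 .
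$$

Now take $X=D^3\bar\rho(x)[h]$ with $\|h\|=1$. One integration by parts gives $X=\mathbb E[A(x+\xi)h\,\xi^T]$. By the Cauchy–Schwarz inequality,
$$
\|X\|_F^2=\mathbb E\langle A(x+\xi)h,X\xi\rangle\le\sqrt a\,\big(Ca\|X\|_F^2\big)^{1/2}.
$$
Thus $\|X\|_F\le Ca$. Since $\|X\|_F^2=\sum_i\|\partial_i\bar A(x)h\|^2$, we have proved that
$$
\Big\|\sum_i(\partial_i\bar A(x))^2\Big\|\le C\|\bar A(x)\|^2,\qquad x\in\mathbb R^n .
$$

Let $0<s\le1$. By (12), $\mathbb E\bar A(s\xi)=\Phi_0((1+s^2)I)\preceq C_1I$. Apply (4) to $U(\xi)=\bar A(s\xi)$, and then apply (3) conditionally on $\xi$. This gives
$$
\mathbb E\|\bar A(s\xi)\|\le C_1+Cs\sqrt\ell\;\mathbb E\|\bar A(s\xi)\| .
$$
For $s=c/\sqrt\ell$ with $c$ small enough, it follows that $\mathbb E\|\bar A(s\xi)\|\le2C_1$. Since $A\preceq\bar A$, inequality (7) gives $A(\xi)\preceq Cs^{1-p}[I+\bar A(s\xi)]$. This proves the first statement.

By symmetrization and (3), the left-hand side of (13) is at most $2(2\ell\,\mathbb E\|A(\xi)\|^2/N)^{1/2}$. It remains to use (5). □

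## 3 Lower complexity bound

**Theorem 1** *For every odd $p\ge3$ there is $c_0>0$ with the following property. Let $0<\eta\le2$, and let integers $K,m\ge1$ satisfy*
$$
K^{\frac{3p+1}2}\le c_0\min\Big\{\frac{LR^2}\epsilon,\ \eta\Big(\frac n{\ln(2nm)}\Big)^{\frac{p-1}2}\Big\}. \tag{14}
$$
*Consider any randomized method which makes fewer than $K$ rounds, each with at most $m$ calls of a local oracle. Then, for some $f\in\mathcal F_p(\eta,L,R)\cap C^\infty$, it fails to return an $\epsilon$-solution with probability at least $9/10$.*

*Proof* For small $c_0$, condition (14) implies $n\ge2K$. Split $x$ into blocks $x^{(1)},\dots,x^{(K+1)}$, each of dimension at least $n/(4K)$. Choose a unit vector $v_i$ in each block, and denote
$$
t_i=\langle v_i,x^{(i)}\rangle,\qquad z_i=(1,x^{(i)},x^{(i+1)}),\qquad a_i=(0,v_i,-v_{i+1}),\qquad \mu=(3K)^{-(p+1)} .
$$
Thus $\langle a_i,z_i\rangle=t_i-t_{i+1}$. The polynomial
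$$
\rho_0(x)=\sum_{i=1}^K\Big[\langle a_i,z_i\rangle^{p+1}+\mu\|z_i\|^{p+1}\Big]-(p+1)t_1
$$
belongs to $\mathcal P_p$. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For $\theta\in(0,1]$, define
$$
f(x)=\rho_0(x)-\sum_{i=1}^K\omega_i(z_i),\qquad \omega_i(z)=\langle a_i,z\rangle^{p+1}\chi\Big(\frac{\langle a_i,z\rangle}{\theta\|z\|}\Big). \tag{15}
$$
Since $z_i\ne0$, this function is infinitely differentiable.

Let us check condition (1). Write $\omega_i(z)=\theta^{p+1}\|z\|^{p+1}\psi(s(z))$, where $\psi(s)=s^{p+1}\chi(s)$ and $s(z)=\langle a_i,z\rangle/(\theta\|z\|)$. The functions $\psi,\psi',\psi''$ are bounded, and
$$
\|\nabla s(z)\|\le\frac C{\theta\|z\|},\qquad\|\nabla^2s(z)\|\le\frac C{\theta\|z\|^2}.
$$
Hence $\|\nabla^2\omega_i(z)\|\le C\theta^{p-1}\|z\|^{p-1}$. Also, $0\le\omega_i(z)\le(2\theta\|z\|)^{p+1}$. On the other hand, $\nabla^2\|z\|^{p+1}\succeq(p+1)\|z\|^{p-1}I$. Therefore, choosing $\theta^{p-1}=c\eta\mu$ with $c$ small enough, we ensure that
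$$
\pm\nabla^2\omega_i(z)\preceq\tfrac\eta4\,\mu\,\nabla^2\|z\|^{p+1},\qquad(2\theta)^{p+1}\le\tfrac\mu2 .
$$
Consequently, $(1-\frac\eta4)\nabla^2\rho_0\preceq\nabla^2f\preceq(1+\frac\eta4)\nabla^2\rho_0$. Since $\eta\le2$, this gives (1) with $\rho=(1-\frac\eta4)\rho_0$.

Next, we estimate the values of $f$. For any $j\le K+1$, we have $t_1=t_j+\sum_{i<j}(t_i-t_{i+1})$. Using $s^{p+1}-(p+1)s\ge-p$, we obtain
$$
f(x)\ge-pK-(p+1)t_j+\frac\mu2\sum_{i=1}^K\|z_i\|^{p+1}. \tag{16}
$$
At the point with blocks $2Kv_i$, all differences $t_i-t_{i+1}$ vanish and $\|z_i\|\le3K$. Thus $f^*\le K-2(p+1)K=-(2p+1)K$.

If $|t_{K+1}|\le\theta\|x^{(K+1)}\|$, then $(p+1)t_{K+1}\le(\theta\|z_K\|)^{p+1}+p$. In this case, (16) with $j=K+1$ gives $f(x)\ge-pK-p\ge-2pK$. Hence
$$
|t_{K+1}|\le\theta\|x^{(K+1)}\|\quad\Rightarrow\quad f(x)-f^*\ge K. \tag{17}
$$

Let us find the parameters in (2). Write $\|x\|=uK^{3/2}$ and average (16) over $j$. The mean of $t_j$ is at most $\|x\|/\sqrt K$, and $\sum_i\|z_i\|^{p+1}\ge K^{(1-p)/2}\|x\|^{p+1}$. Therefore
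$$
f(x)\ge K\big[-p-(p+1)u+\tfrac12(u/3)^{p+1}\big].
$$
Since $f(0)=K\mu\le K$, the initial level set lies in the ball of radius $R'=CK^{3/2}$. Each block enters at most two of the vectors $z_i$. So, on the ball of radius $2R'$, the Hessian is bounded by $L'=CK^{3(p-1)/2}$.

The rescaled function $\frac{LR^2}{L'R'^2}f(R'x/R)$ belongs to $\mathcal F_p(\eta,L,R)$. For it, the gap in (17) becomes $cLR^2K^{-(3p+1)/2}$, which exceeds $\epsilon$ by (14). Rescaling preserves locality of the oracle, so we continue to work with $f$.

Now choose $v_1,\dots,v_{K+1}$ independently and uniformly on their spheres. Call a point $x$ *$j$-blind* if $|t_i|\le\frac\theta2\|x^{(i)}\|$ for all $i>j$. At such a point, $|\langle a_i,z_i\rangle|<\theta\|z_i\|$ for $j<i\le K$. Therefore, in its neighborhood, $f$ coincides with
$$
f_j(x)=\sum_{i\le j}\big[\langle a_i,z_i\rangle^{p+1}-\omega_i(z_i)\big]+\mu\sum_{i=1}^K\|z_i\|^{p+1}-(p+1)t_1 .
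$$
This function depends only on $v_1,\dots,v_{j+1}$.

We may assume that the method makes exactly $K-1$ rounds, and we treat its output as a test point of round $K$. Consider a modified run, in which round $j$ is answered by the oracle of $f_j$. Its test points in round $j$ depend only on the random seed and on $v_1,\dots,v_j$.

For a uniform unit vector $v\in\mathbb R^b$ and a fixed unit vector $e$, we have $\mathbb P(|\langle v,e\rangle|>t)\le2e^{-bt^2/2}$. Hence, in the modified run, all points of every round $j$ are $j$-blind, except with probability at most
$$
2mK^2\exp\Big(-\frac{n\theta^2}{32K}\Big)=2mK^2\exp\Big(-cn\big(\eta K^{-\frac{3p+1}2}\big)^{\frac2{p-1}}\Big).
$$
By (14), this is at most $1/10$ when $c_0$ is small enough. Outside this event, induction on the rounds shows that the true and modified runs coincide. Their output then satisfies the premise of (17). Averaging over the vectors $v_i$, we obtain a fixed function with the required property. □

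## 4 Computing a Euclidean norm from the Hessians

Our methods work in phases. A phase starts from a point $\bar x$ and a number $\Delta$ such that
$$
f(\bar x)\le f(0),\qquad f(\bar x)-f^*\le\Delta\le LR^2. \tag{18}
$$
Its goal is to halve $\Delta$. In view of (2), we can begin with $\bar x=0$ and $\Delta=LR^2$. Fix a minimizer $x^*$.

The first task in a phase is to choose the norm for the proximal term. For $B\succ0$, denote
$$
P(B)=\Phi_{\bar x}\big(\tfrac\Delta nB^{-1}\big).
$$
We call $B$ *admissible* if $P(B)\preceq B$. Suppose that for an admissible $B$ we can compute a matrix $G(B)\succeq0$ satisfying
$$
P(B)-\delta B\preceq G(B)\preceq3\,(P(B)+\delta B),\qquad\delta=\frac1{24C_1}. \tag{19}
$$
Consider the iteration
$$
B_0=C_0LI,\qquad B_{j+1}=\tfrac58B_j+C_1G(B_j),\quad j\ge0. \tag{20}
$$

**Lemma 3** *Let (18) and (19) hold, and let $C_0$ be large enough. Then all matrices $B_j$ are admissible. For $j\ge C\ln(2LR^2/\Delta)$, we have $B_j[x^*-\bar x]^2\le R_0^2\Delta$, where $R_0\ge1$ depends only on $p$.*

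*Proof* By (2) and (7), $A(\bar x+u)\preceq CL(1+\|u\|/R)^{p-1}I$ for all $u$. If $C_0\ge1$, then $\frac\Delta nB_0^{-1}\preceq\frac{R^2}nI$. Thus $P(B_0)\preceq CLI$ with $C$ independent of $C_0$, and $B_0$ is admissible for large $C_0$.

Let $B_j$ be admissible, and denote $P=P(B_j)$ and $\Sigma=\frac\Delta nB_j^{-1}$. By (19),
$$
\tfrac12B_j+C_1P\preceq B_{j+1}\preceq\tfrac34B_j+3C_1P .
$$
Hence, by (12), $P(B_{j+1})\preceq\Phi_{\bar x}(2\Sigma)\preceq C_1P\preceq B_{j+1}$.

Further, the heat equation and monotonicity of $\Phi_{\bar x}$ give
$$
\mathbb E\,\beta_\rho(\bar x,\bar x+\Sigma^{1/2}\xi)=\tfrac12\int_0^1\operatorname{tr}\big(\Phi_{\bar x}(t\Sigma)\Sigma\big)\,dt\le\tfrac12\operatorname{tr}(B_j\Sigma)=\tfrac\Delta2 .
$$
By (9) and (1), we also have $\beta_\rho(\bar x,x^*)\le C\beta_\rho(x^*,\bar x)\le C\beta_f(x^*,\bar x)\le C\Delta$. Taking the expectation in (11) with $u=\Sigma^{1/2}\xi$ and $h=x^*-\bar x$, we get $P[h]^2\le C\Delta$. Therefore
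$$
B_{j+1}[h]^2\le\tfrac34B_j[h]^2+C\Delta .
$$
It remains to note that $B_0[h]^2\le4C_0LR^2$. □

Let $B$ be the final matrix. For the rest of the phase, we use the variables $(B/\Delta)^{1/2}(x-\bar x)$ and divide $f$ and $\rho$ by $\Delta$. This preserves (1) and the inclusion $\rho\in\mathcal P_p$. Keeping the same notation, we now have
$$
\Phi_0\big(\tfrac1nI\big)\preceq I,\qquad\|x^*\|\le R_0,\qquad f(0)-f^*\le1. \tag{21}
$$

**Corollary 1** *Under conditions (21), we have $A(0)\preceq I$ and*
$$
A(u)\preceq C(1+\sqrt n\,\|u\|)^{p-1}I,\qquad u\in\mathbb R^n. \tag{22}
$$

*Proof* By monotonicity, $A(0)\preceq I$ and $\Phi_0(ee^T/n)\preceq I$ for every unit vector $e$. Thus, for $\|h\|=1$, the nonnegative polynomial $\phi(t)=A(te/\sqrt n)[h]^2$ has Gaussian $L^1$-norm at most one. Apply (6) with this norm. □

## 5 Bi-level method with a second-order oracle

In this section, we assume (1) and (21). We also assume that we know a number $H\ge1$ and a polynomial $\hat\rho\in\mathcal P_p$ such that
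$$
|\beta_{\hat\rho}(0,h)-\beta_\rho(0,h)|\le C\big(\|h\|^2+H\|h\|^{p+1}\big),\qquad h\in\mathbb R^n. \tag{23}
$$
By (22), we can always take $\hat\rho=0$ and $H=n^{(p-1)/2}$. A better choice will be made in Section 6.

Let $F(x)=f(x)+\|x\|^2/(4R_0^2)$, with minimizer $x_F$ and minimal value $F^*$. Then
$$
F(0)-F^*\le1,\qquad F^*\le f^*+\tfrac14,\qquad\|x-x_F\|^2\le4R_0^2\,(F(x)-F^*). \tag{24}
$$
So, to complete the phase, it is enough to find a point with $F(x)-F^*\le\frac14$.

We start from the lower level. The $p$th-order proximal problem with center $y$ has the objective
$$
\varphi_y(x)=F(x)+Hd_{p+1}(x-y).
$$
Define the convex model
$$
\mathcal M_z(h)=\nabla^2\varphi_y(z)[h]^2+\beta_{\hat\rho}(0,h)+H\|h\|^{p+1}.
$$
We use the following step, which is of the iterative refinement type [1, 18]:
$$
z_+=z+\arg\min_h\big\{\langle\nabla\varphi_y(z),h\rangle+C_2\mathcal M_z(h)\big\}. \tag{25}
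$$
It needs one call of the second-order oracle.

**Lemma 4** *For a suitable $C_2$, we have $\varphi_y(z_+)-\varphi_y^*\le(1-c)(\varphi_y(z)-\varphi_y^*)$ for all $y$ and $z$.*

*Proof* Apply (10) with $x=0$ to $\rho$ and to $d_{p+1}$. Since $A(0)\preceq I$, we get
$$
\beta_\rho(z,z+h)+\|h\|^2\asymp A(z)[h]^2+\beta_\rho(0,h)+\|h\|^2,
$$
$$
\beta_{d_{p+1}}(z-y,z-y+h)\asymp\nabla^2d_{p+1}(z-y)[h]^2+\|h\|^{p+1}.
$$
Add the second relation, multiplied by $H$, to the first. In view of (1) and (23), we obtain $\beta_{\varphi_y}(z,z+h)\asymp\mathcal M_z(h)$. Choose $C_2$ so that $\beta_{\varphi_y}(z,z+h)\le C_2\mathcal M_z(h)$.

By (7) and (9), applied to $\hat\rho$, we have $\mathcal M_z(th)\le Ct^2\mathcal M_z(h)$ for $t\in[0,1]$. Let $z+h$ be the minimizer of $\varphi_y$. Comparing the step (25) with $th$, we get, for some $C_3\ge1$,
$$
\varphi_y(z_+)-\varphi_y(z)\le t\langle\nabla\varphi_y(z),h\rangle+C_3t^2\beta_{\varphi_y}(z,z+h).
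$$
For $t=1/C_3$, the right-hand side equals $-t(\varphi_y(z)-\varphi_y^*)$. □

At the upper level, we use a Monteiro–Svaiter scheme [15]. The auxiliary search of [17] is replaced by damping, an idea due to Carmon et al. [7].

> **Damped $p$th-Order Proximal-Point Method** (26)
>
> **Initialization.** Set $x_0=v_0=0$ and $\tau=H^{-2/(3p+1)}$.
>
> **Iteration $k\ge0$.**
>
> 1. Set $y_k=(x_k+\tau v_k)/(1+\tau)$.
> 2. Starting from $x_k$, make $\lceil C_4\ln(2H)\rceil$ steps (25) for $\varphi_{y_k}$. Denote the result by $T_k$.
> 3. Set $r_k=\|y_k-T_k\|$, $\ g_k=Hr_k^{p-1}(y_k-T_k)$, and $\alpha_k=1/\max\{1,H\tau^2r_k^{p-1}\}$.
> 4. Update $x_{k+1}=x_k+\alpha_k(T_k-x_k)$ and $v_{k+1}=v_k-\alpha_k\tau g_k$.

**Lemma 5** *For $C_4$ large enough, $F(T_k)-F^*\le\frac14$ for some $k\le CH^{2/(3p+1)}$.*

*Proof* Denote $V_k=F(x_k)-F^*+\frac12\|v_k-x_F\|^2$. By (24), $V_0\le1+2R_0^2$. Since $V_k\ge0$, it suffices to prove the following implication:
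$$
V_k\le1+2R_0^2\ \text{ and }\ F(T_k)-F^*>\tfrac14\qquad\Rightarrow\qquad V_{k+1}\le V_k-\tfrac\tau8 .
$$
We drop the index $k$ in the rest of the proof.

By (24), the points $x,v,y$ are within distance $C$ of $x_F$. Hence $\varphi_y(x)-F^*\le CH$. Since $\varphi_y(T)\le\varphi_y(x)$, we also have $r\le C$.

Denote $\zeta=\varphi_y(T)-\varphi_y^*$. For $w\in\{x,x_F\}$ and $t\in(0,1]$, convexity of $F$ and Taylor's formula for $d_{p+1}$ give
$$
-\zeta\le\varphi_y(T+t(w-T))-\varphi_y(T)\le t\big[F(w)-F(T)-\langle g,w-T\rangle\big]+CHt^2 .
$$
Take $t=c\tau/H$ so that $CHt\le\tau/32$. Since $\tau\ge H^{-1/5}$, Lemma 4 ensures $\zeta\le t\tau/32$ when $C_4$ is large enough. Thus
$$
F(w)\ge F(T)+\langle g,w-T\rangle-\tfrac\tau{16},\qquad w\in\{x,x_F\}. \tag{27}
$$

We have $\langle g,y-T\rangle=Hr^{p+1}$ and $\alpha\tau^2\|g\|^2\le Hr^{p+1}$. Using convexity of $F$, inequality (27), and the identity $x+\tau v=(1+\tau)y$, we get
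$$
\begin{aligned}
V_{k+1}-V_k&\le\alpha\big[F(T)-F(x)-\tau\langle g,v-x_F\rangle+\tfrac12\alpha\tau^2\|g\|^2\big]\\
&\le\alpha\big[-(1+\tau)\langle g,y-T\rangle-\tau(F(T)-F^*)+\tfrac12Hr^{p+1}\big]+\tfrac\tau8\\
&\le-\alpha\big[\tfrac12Hr^{p+1}+\tfrac\tau4\big]+\tfrac\tau8 .
\end{aligned}
$$
If $\alpha=1$, we are done. Otherwise, $r^{p-1}>1/(H\tau^2)=\tau^{3(p-1)/2}$. In this case,
$$
\tfrac12\alpha Hr^{p+1}=\frac{r^2}{2\tau^2}>\frac\tau2 ,
$$
and the implication holds again. □

Hence, after $CH^{2/(3p+1)}\ln(2H)$ calls, we finish the phase by choosing the point with the smallest value of $f$ among $0,T_0,T_1,\dots$. In the original variables, this point satisfies (18) with $\Delta/2$.

**Theorem 2** *Let $p\ge3$ be odd, $0<\eta\le2$, $0<\epsilon\le LR^2$, and $\Lambda=\ln(2n+LR^2/\epsilon)$. There is a randomized method which, for every $f\in\mathcal F_p(\eta,L,R)$, finds an $\epsilon$-solution with probability at least $9/10$. It calls the second-order oracle at most*
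$$
C\Big(n^{\frac{p-1}{3p+1}}\Lambda^2+\Lambda^{p+6}\Big)
$$
*times.*

*Proof* There are at most $C\Lambda$ phases, with at most $C\Lambda^2$ iterations (20) in total. At each of these iterations, we draw fresh Gaussian vectors and set
$$
G(B)=\frac1N\sum_{j=1}^N\nabla^2f(\bar x+\Sigma^{1/2}\xi_j),\qquad\Sigma=\tfrac\Delta nB^{-1}.
$$
The polynomial $w\mapsto\frac n\Delta\rho(\bar x+\Sigma^{1/2}w)$ has Hessian $B^{-1/2}A(\bar x+\Sigma^{1/2}w)B^{-1/2}$. If $B$ is admissible, it satisfies the assumption of Lemma 2. By (13), Markov's inequality and (1), condition (19) then fails with conditional probability at most $C\ell^{p/2}/\sqrt N$. For $N=\lceil C\Lambda^{p+4}\rceil$, the probability of any failure is at most $1/10$. This part of the method takes $C\Lambda^{p+6}$ calls.

In each phase, we then run (26) with $\hat\rho=0$ and $H=n^{(p-1)/2}$. By Lemma 5, this takes at most $Cn^{(p-1)/(3p+1)}\Lambda$ calls. □

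In this method, the step (25) minimizes a convex quadratic function plus a power of the Euclidean norm. As in [17], it reduces to one matrix factorization and a univariate problem.

## 6 Parallel method and the dependence on $\eta$

When $\eta$ is small, the Hessians of $f$ determine $\rho$ more accurately. One round of parallel calls is enough to use this information.

**Theorem 3** *Under the assumptions of Theorem 2, there is a deterministic method which finds an $\epsilon$-solution for every $f\in\mathcal F_p(\eta,L,R)$ in at most*
$$
C\Big(1+\eta\,n^{\frac{p-1}2}\Big)^{\frac2{3p+1}}\Lambda^2
$$
*rounds. Each round consists of at most $Cn^{2p-2}$ calls of the second-order oracle.*

*Proof* By Tchakaloff's theorem [5], the standard Gaussian measure has a cubature formula with positive weights which is exact for all polynomials of degree at most $2p-2$. It has at most $\binom{n+2p-2}{2p-2}$ nodes $w_j$. Use this formula in place of the sample mean in $G(B)$. Then $P(B)\preceq G(B)\preceq3P(B)$, so each iteration (20) takes one round.

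Suppose that the normalization (21) has been made. Fix $p$ distinct numbers $t_1,\dots,t_p\in[\frac12,1]$. In one more round, compute $\nabla^2f$ at all points $\sqrt{t_i/n}\,w_j$. Choose any $\hat\rho\in\mathcal P_p$ satisfying (1) at these points. Such a polynomial exists, since $\rho$ is one of them.

For a unit vector $h$, consider the polynomials
$$
q(w)=A(w/\sqrt n)[h]^2,\qquad e(w)=\nabla^2\hat\rho(w/\sqrt n)[h]^2-q(w).
$$
Their degrees are at most $p-1$, and $|e|\le\eta q$ at all points $\sqrt{t_i}\,w_j$. By exactness of the cubature formula, (5) and (21),
$$
\mathbb E\,e(\sqrt{t_i}\xi)^2\le\eta^2\,\mathbb E\,q(\sqrt{t_i}\xi)^2\le C\eta^2\big(\mathbb E\,q(\sqrt{t_i}\xi)\big)^2\le C\eta^2 .
$$

Let $\|w\|\le1$. The density of $N(w,t_iI)$ with respect to $N(0,t_iI)$ has second moment $\exp(\|w\|^2/t_i)\le\exp(2)$. By the Cauchy–Schwarz inequality, $|\mathbb E\,e(w+\sqrt{t_i}\xi)|\le C\eta$ for all $i$.

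The function $t\mapsto\mathbb E\,e(w+\sqrt t\,\xi)$ is a polynomial of degree at most $(p-1)/2$. Extrapolating it to $t=0$, we get $|e(w)|\le C\eta$ on the unit ball. Now (6), applied along rays, gives
$$
\|\nabla^2\hat\rho(u)-\nabla^2\rho(u)\|\le C\eta(1+\sqrt n\,\|u\|)^{p-1},\qquad u\in\mathbb R^n .
$$
Integrating along the segment $[0,h]$, we obtain (23) with $H=1+\eta n^{(p-1)/2}$. It remains to apply Lemma 5 in each of the $C\Lambda$ phases. □

## 7 Conclusion

We have determined, up to logarithmic factors, the oracle cost of relative non-degeneracy when the scaling function is an unknown element of $\mathcal P_p$. For fixed $p$ and $\eta$, and for $n^{(p-1)/2}\le LR^2/\epsilon\le n^{O(1)}$, this cost is $n^{(p-1)/(3p+1)}$.

The exponent comes from the two levels of BLUM. Polylogarithmically many random Hessians give a norm in which the $p$th-order proximal problem with $H=n^{(p-1)/2}$ is easy for a second-order method. The upper level then needs $H^{2/(3p+1)}$ steps. By Theorem 1, no method with a local oracle is substantially better.

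Our results have the following limits.

- The hard functions of Theorem 1 are not polynomials. The theorem says nothing about the case $\eta=0$, or about methods which read the data of a regression problem.
- When $\eta$ tends to zero, our bounds match only for the number of parallel rounds.
- Theorem 3 is a statement about information. We do not bound the arithmetic cost of finding $\hat\rho$ or of using it in (25).
- For $p\ge5$, the upper bounds use convexity of the Hessian of $\rho$. We have not proved them for arbitrary convex polynomials of degree $p+1$. For $p=3$, there is no such restriction.
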